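# The Price of a Spare Feature: Sharp Limits for Contrastive Multi-View Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gresele et al. showed that a contrastive classifier demixes $D$ sources from two sufficiently distinct nonlinear views, provided that it has exactly $D$ features. Since $D$ is rarely known, we ask how much of this guarantee survives with $D+r$ features. We construct a globally optimal classifier with four features for three sources in which no feature isolates any source, even locally. We then prove that this example is extremal: the worst-case number of lost sources is exactly $\min(D,3r)$. If features are extracted from both views, the exact number is $\min(D,2r)$, under the standard variability assumption. Finally, when the views are distinct to order $k$, the worst-case loss per spare feature is of order $1/\sqrt k$, with upper and lower bounds asymptotically a factor of two apart.

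## 1 INTRODUCTION

Let two observations be generated by

$$
\mathbf x_1=\mathbf f_1(\mathbf z),\quad \mathbf z=\mathbf g_1(\mathbf s,\mathbf n_1),\qquad
\mathbf x_2=\mathbf f_2(\mathbf t),\quad \mathbf t=\mathbf g_2(\mathbf s,\mathbf n_2). \tag{1}
$$

All components of $\mathbf s,\mathbf n_1,\mathbf n_2\in\mathbb R^D$ are independent, the corrupters $\mathbf g_1,\mathbf g_2$ act component-wise, and the mixings $\mathbf f_1,\mathbf f_2$ are unknown diffeomorphisms. The first view is *noiseless* if $\mathbf z=\mathbf s$. In either case we call the $z_i$ the sources.

This is the multi-view model for nonlinear Independent Component Analysis (ICA) of Gresele et al. [1]. They train a classifier to tell matched pairs of views from mismatched ones, using a regression function with one term per feature. Under their Sufficiently Distinct Views (SDV) assumption, each feature of an optimal classifier is an invertible function of one source.

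The result requires the number of features to equal $D$. In the language of their Rosetta Stone metaphor, the translator is told the size of the alphabet. A practitioner who does not know $D$ will choose a generous width, and hope that $D$ features find the sources while the others stay idle.

We determine how far this hope is justified. A single spare feature can cost three sources, and a surplus of one third can cost all of them. The damage is nevertheless bounded independently of the dimension: $r$ spare features never cost more than $3r$ sources. The second regression function of [1], introduced there to align the two views, lowers this rate from three to two. Both constants are exact.

Section 2 fixes the learning problem and Section 3 states the results. Sections 4 and 5 discuss earlier work and limitations. The proofs are in the appendices.

## 2 CONTRASTIVE LEARNING FROM TWO VIEWS

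The pairs $(z_i,t_i)$ in (1) are mutually independent. We assume that each has a positive density on a product of open intervals, and that

$$
\alpha_i(z_i,t_i)=\log\frac{p(z_i,t_i)}{p(z_i)\,p(t_i)}
$$

is smooth ($C^\infty$). Any such densities arise from (1) with a noiseless first view, by taking $\mathbf g_2$ to be the conditional quantile map. Reparametrizing the intervals as $\mathbb R$ changes nothing below.

We study the two regression functions of [1] with $M=D+r$ terms, where $D\ge2$ and $r\ge0$ is the number of *spare features*:

$$
\text{one-sided:}\qquad R=\sum_{m=1}^{M}\psi_m\big(h_m(\mathbf x_1),\mathbf x_2\big), \tag{2}
$$

$$
\text{two-sided:}\qquad R=\sum_{m=1}^{M}\psi_m\big(h_m(\mathbf x_1),\tilde h_m(\mathbf x_2)\big). \tag{3}
$$

The scalar functions $h_m,\tilde h_m,\psi_m$ are smooth and otherwise arbitrary. We can therefore absorb the mixings and regard the features as functions of $\mathbf z$ and $\mathbf t$.

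The population logistic loss is minimized exactly when $R$ is the log density ratio,

$$
R=\sum_{i=1}^D\alpha_i(z_i,t_i). \tag{4}
$$

We call such an $R$ *optimal*. Write $\partial_1,\partial_2$ for derivatives in the first and second argument.

**Definition 1 (SDV of order $k$).** Let

$$
\mathbf w_k(\mathbf z,\mathbf t)=\big(\partial_1^j\alpha_i(z_i,t_i)\big)_{1\le i\le D,\ 1\le j\le k}.
$$

The model satisfies *SDV$_k$* if, for every $\mathbf z$, these vectors span $\mathbb R^{kD}$ as $\mathbf t$ varies. It satisfies *strong SDV$_k$* if their differences do. We omit the subscript when $k=2$.

SDV is the assumption of [1], with derivatives taken in $z_i$ as in the proofs there. Strong SDV is the variability assumption of Hyvärinen et al. [2], with $\mathbf x_2$ as the auxiliary variable.

The two are close. Fix $\mathbf z$ and let $\Gamma_i\subseteq\mathbb R^k$ be the span of the differences of the $i$-th block of $\mathbf w_k$. Since the $t_i$ vary separately, the differences of $\mathbf w_k$ span $\bigoplus_i\Gamma_i$. Strong SDV$_k$ thus says that $\Gamma_i=\mathbb R^k$ for every $i$, and SDV$_k$ implies this for all but at most one $i$.

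## 3 NONLINEAR ICA WITH SPARE FEATURES

**Definition 2.** Source $i$ is *recovered* at $\mathbf z$ if some differential $dh_m(\mathbf z)$ is a nonzero multiple of $dz_i$. Otherwise it is *lost*. A point is *regular* if every subfamily of $dz_1,\dots,dz_D,dh_1,\dots,dh_M$ has constant rank near it.

Regular points form a dense open set, because rank is lower semicontinuous. At a regular point, recovery means that $h_m$ is locally an invertible function of $z_i$ alone. If $h_m$ is real-analytic in $\mathbf z$, it then depends only on $z_i$ everywhere.

Our examples lose the same sources at every point, and their feature maps are smooth embeddings. The failure is therefore not due to discarded information. Our upper bounds assume no invertibility.

We treat three settings:

I. the one-sided regression function (Section 3.1);

II. the two-sided regression function (Section 3.2);

III. views that are distinct to higher order (Section 3.3).

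### 3.1 FEATURES OF ONE VIEW

**Theorem 1.** *Consider the regression function (2).*

*(a) There are a model with a noiseless first view, satisfying strong SDV, and an optimal $R$ for which $\mathbf h$ is a smooth embedding and $\min(D,3r)$ sources are lost everywhere.*

*(b) Under SDV, every optimal $R$ loses at most $3r$ sources at each regular point.*

Appendix B proves the theorem. The example rests on a short computation. Write $\bar a=1-a$, and on $(0,1)^3$ put

$$
h_1=z_1z_2,\qquad h_2=\frac{z_1\bar z_2}{1-z_1z_2},\qquad
h_3=\bar z_1z_3,\qquad h_4=\frac{\bar z_1\bar z_3}{1-\bar z_1z_3}. \tag{5}
$$

Each feature mixes two sources. Yet

$$
\bar z_1=\bar h_1\bar h_2,\quad z_1=\bar h_3\bar h_4,\quad
z_2=\frac{h_1}{z_1},\quad \bar z_2=\frac{\bar h_1h_2}{z_1},\quad
z_3=\frac{h_3}{\bar z_1},\quad \bar z_3=\frac{\bar h_3h_4}{\bar z_1}. \tag{6}
$$

Hence all six functions $\log z_i$ and $\log\bar z_i$ are sums of functions of single features. It remains to build a corrupter whose log-likelihood, including its normalizing term, uses only these functions. Appendix A does this.

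### 3.2 FEATURES OF BOTH VIEWS

Say that source $i$ is *aligned* at $(\mathbf z,\mathbf t)$ if, for one and the same $m$, the differentials $dh_m(\mathbf z)$ and $d\tilde h_m(\mathbf t)$ are nonzero multiples of $dz_i$ and $dt_i$ respectively.

**Theorem 2.** *Consider the regression function (3).*

*(a) There are a model with a noiseless first view and analytic $\alpha_i$, satisfying strong SDV for both orderings of the views, and an optimal $R$ for which $\mathbf h$ and $\tilde{\mathbf h}$ are smooth embeddings and $\min(D,2r)$ sources are lost everywhere in both views.*

*(b) Under strong SDV, every optimal $R$ loses at most $2r$ sources at each regular point.*

*(c) Suppose in addition that the $\alpha_i$ are real-analytic. Then for each regular $\mathbf z$ there is a dense open set of $\mathbf t$ at which at least $D-2r$ sources are aligned.*

See Appendix C for the proof, which also gives the bound $2r+1$ in (b) under plain SDV. The gain over Theorem 1 comes from the component-wise corruption, which lets us vary each $t_i$ separately.

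Together, the theorems locate the width at which all guarantees disappear.

**Corollary 3.** *Under strong SDV, optimality guarantees that some source is recovered at every regular point if and only if $M<4D/3$ for (2), and if and only if $M<3D/2$ for (3).*

### 3.3 VIEWS THAT ARE DISTINCT TO HIGHER ORDER

Strengthening SDV reduces the loss, but slowly. For $k\ge2$, set

$$
r_k=\min\Big\{j\ge0:\binom{j+2}{2}\ge k\Big\},\qquad \sigma=\big\lceil\sqrt{k/2}\,\big\rceil .
$$

**Theorem 4.** *Consider the regression function (2).*

*(a) There are a model with a noiseless first view, satisfying strong SDV$_k$, and an optimal $R$ for which $\mathbf h$ is a smooth embedding and $\min(D-1,\lfloor r/r_k\rfloor)$ sources are lost everywhere.*

*(b) Under SDV$_k$, let an optimal $R$ lose $L$ sources at a regular point. If $r<r_k$, then $L=0$. If $k\ge5$, then*

$$
L\le\frac{2\sigma}{k-2\sigma}\,r .
$$

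We prove this in Appendix D. Note that $r_k<\sqrt{2k}$. The largest possible value of $L/r$, over all $D$ and $r\ge1$, therefore lies between $1/\sqrt{2k}$ and $(1+o(1))\sqrt{2/k}$. In particular, no SDV assumption of fixed order makes the guarantee independent of the width.

## 4 RELATED WORK

### 4.1 IDENTIFIABILITY AND ENCODER WIDTH

The component-wise guarantees of [1, 2, 3] use $D$ features and an invertible feature map. Our proofs start from the mixed-derivative computation of those papers. Later work allows more general dependence and observation noise [4], or treats finite samples [5].

Wider encoders have been studied for other architectures. For exponential families of order $k$, a bilinear regression function with $kD$ features identifies the sufficient statistics up to a linear map [2, Theorem 3]. This already suggests that doubling the width can mix all sources. Khemakhem et al. [6] identify overcomplete features in inner-product energies, comparing models of equal width. Sorrenson et al. [7] treat an unknown number of informative coordinates within an invertible flow. Zhou and Klindt [8] show that sufficiently wide cross-entropy optima are linear in the latent variables.

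We know of no earlier count of the sources that the regression functions (2) and (3) can lose.

### 4.2 TENSOR DECOMPOSITIONS

Theorem 2 has a linear precursor. Every decomposition of $\sum_i z_i^3$ into $D+r$ cubes of linear forms retains at least $D-2r$ of the original directions. This follows from the splitting theorem of Lovitz and Petrov [9], who study decompositions with more terms than necessary. Theorem 2 obtains the same count for arbitrary nonlinear features, whose Hessians contribute terms absent from the tensor problem. Theorem 1 shows that the count fails for (2).

### 4.3 WEB GEOMETRY AND OTHER TOOLS

Identities of the form $\sum_e\phi_e(v_e)=0$ are the *abelian relations* of web geometry [10, 11]. The number $\binom{r+2}{2}$ in Theorem 4 comes from the classical argument for Bol's rank bound, and the identities attaining it are instances of Abel's theorem. We claim neither as new. Our additions in Theorem 4 are the bound on simultaneous losses and the realization of the identities by normalized corrupters.

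Example (5) glues two copies of the change of variables that reorders a Dirichlet stick-breaking scheme [12]. The expansion in Appendix A follows the idea behind Bernoulli factories [13]. The hitting time in Appendix C is of the kind studied by Groeneboom [14].

## 5 DISCUSSION AND CONCLUSION

The guarantees of [1] extend to overcomplete feature extractors at a price of exactly three sources per spare feature, or two if both views are encoded. When $D$ is uncertain, this is a reason to prefer the two-sided form even if only one view is of interest.

Our examples limit what optimality of the contrastive objective implies about the features. The underlying models remain identifiable, and optima that recover every source exist alongside those we construct. We do not analyse which optimum a training procedure finds.

The upper bounds concern exact optima with smooth features, and they are local unless the features are analytic. The exact constant in Theorem 4 remains open, as does the choice between $2r$ and $2r+1$ for (3) under plain SDV.

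# APPENDIX

## A CORRUPTERS WITH PRESCRIBED LOG-LIKELIHOODS

An arbitrary exponential family would add a log-partition function to (4), which our features might be unable to express. The following lemma removes that term.

**Lemma 5.** *Let $V$ be a finite-dimensional space of smooth functions on $(0,1)$ containing $\log x$ and $\log(1-x)$. Let $I$ be an open interval whose closure lies in $(0,1)$. There are a smooth curve $t\mapsto v_t\in V$, whose values include $0$ and span $V$, and a smooth $\mu>0$ such that*

$$
\int_{\mathbb R}e^{v_t(x)}\mu(t)\,dt=1\qquad\text{for all }x\in I .
$$

*Proof.* We first show that every continuous $\varphi>0$ on $[0,1]$ has an expansion

$$
\varphi(x)=\sum_{a,b\in\mathbb N_0}c_{ab}\,x^a(1-x)^b,\qquad c_{ab}\ge0. \tag{7}
$$

Some Bernstein polynomial of $\varphi/2$ lies between $\varphi/4$ and $3\varphi/4$. Subtract it and repeat. The remainders stay positive and tend uniformly to zero. Collecting terms gives (7), and evaluation at $x=1/2$ shows that each $c_{ab}$ is finite.

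List a basis of $V$ and all functions $a\log x+b\log(1-x)$, with $a,b\in\mathbb N_0$, in one sequence. Choose a smooth curve $v_t$ equal to the $j$-th member on $[j,j+\frac12]$. Choose a smooth $\mu_0>0$ with

$$
\int\max_{x\in\operatorname{cl} I}e^{v_t(x)}\,\mu_0(t)\,dt<1 .
$$

Then $\varphi(x)=1-\int e^{v_t(x)}\mu_0(t)\,dt$ is continuous and positive on the closure of $I$. Extend it to a positive continuous function on $[0,1]$ and expand it as in (7).

For each $(a,b)$, add to $\mu_0$ a smooth nonnegative bump of mass $c_{ab}$, supported in the interval assigned to $a\log x+b\log(1-x)$. The sum is locally finite and defines the required $\mu$. ∎

Take $z$ uniform on $I$ and $p(t\mid z)=e^{v_t(z)}\mu(t)$. The joint density is smooth and positive, and

$$
\alpha(z,t)=v_t(z)-c(t) \tag{8}
$$

for a smooth function $c$. The space $\Gamma$ of this pair is $\{(v'(z),\dots,v^{(k)}(z)):v\in V\}$.

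Independent copies of our examples can be combined by adding their regression functions. This preserves strong SDV$_k$. A source outside the copies is given its own feature $z_i$. Unused spare features duplicate existing ones, with $\psi_m=0$.

## B PROOF OF THEOREM 1

### B.1 THE EXAMPLE

Take three independent pairs as in (8), with $V=\operatorname{span}\{\log x,\log(1-x)\}$. The first and second derivatives of the two generators are

$$
(1/x,\ -1/x^2)\qquad\text{and}\qquad(-1/\bar x,\ -1/\bar x^2).
$$

These are linearly independent, so strong SDV holds.

The features (5) take values in $(0,1)$. By (6) and (8), $\sum_i\alpha_i$ is a linear combination of $1$, the $\log h_m$ and the $\log\bar h_m$, with coefficients smooth in $\mathbf t$. It therefore has the form (2). Equation (6) also gives a smooth left inverse of $\mathbf h$, so $\mathbf h$ is an embedding.

The derivatives of $h_1$ in $z_1$ and $z_2$ never vanish. Neither do those of $h_2$, since

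$$
\partial_{z_1}\log\bar h_2=-\frac{\bar z_2}{\bar z_1\bar h_1},\qquad
\partial_{z_2}\log\bar h_2=\frac{z_1}{\bar h_1}.
$$

The same holds for $h_3,h_4$ in the variables $z_1,z_3$. Thus one spare feature loses three sources.

Appendix C.1 gives an example in which one spare feature loses two sources, and (3) is a special case of (2). For $r\ge1$, the number $\min(D,3r)$ is a sum of at most $r$ terms from $\{2,3\}$. Combining copies proves (a).

### B.2 LOCAL COORDINATES

Fix a regular point $\mathbf z^0$. The constant rank theorem gives the following fact about the functions $z_i$ and $h_m$.

> (∗) If the differential of one of them lies in the span of the differentials of some others at $\mathbf z^0$, then near $\mathbf z^0$ it is a smooth function of those others.

Let $\mathcal H$ be the vector space of germs at $\mathbf z^0$ of the form $\sum_m\phi_m(h_m)$, with $\phi_m$ smooth. By (4), it contains $\sum_i\alpha_i(z_i,t_i)$ for each fixed $\mathbf t$. By SDV, it therefore contains functions $\sum_iF_i(z_i)$ with arbitrarily prescribed values of $F_i'(z_i^0)$ and $F_i''(z_i^0)$.

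In particular, the $dh_m$ have rank $D$. After reordering, $\mathbf y=(h_1,\dots,h_D)$ is a local coordinate system. Denote the other features by $u_p=h_{D+p}$, for $1\le p\le r$. Gradients and Hessians are now taken in $\mathbf y$ and evaluated at the base point. We write $\operatorname{off}$ for the off-diagonal part of a matrix.

The vectors $a_j=\nabla z_j$ are linearly independent. Prescribing $F_i'=0$ and $F_i''=\mathbf 1_{i=j}$ shows that

$$
a_ja_j^\top\text{ is the Hessian of an element of }\mathcal H. \tag{9}
$$

Let $\Delta$ be the set of $j$ for which $a_j$ has at least two nonzero entries. Every lost source belongs to $\Delta$. Put

$$
A_j=\operatorname{off}(a_ja_j^\top),\qquad
\rho=\dim\operatorname{span}\{A_j:j\in\Delta\},\qquad \delta=|\Delta|-\rho .
$$

**Lemma 6.** *There are disjoint sets $B_1,\dots,B_\delta\subseteq\Delta$, each of size at least two, and disjoint sets $C_1,\dots,C_\delta\subseteq\{1,\dots,D\}$, such that $\operatorname{span}\{a_j:j\in B_\nu\}=\mathbb R^{C_\nu}$. Consequently $|\Delta|\le2\rho$.*

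*Proof.* Assume $\delta>0$, since otherwise there is nothing to prove. Let $Q(\lambda)=\sum_{j\in\Delta}\lambda_ja_ja_j^\top$. The space $N$ of those $\lambda$ for which $Q(\lambda)$ is diagonal has dimension $\delta$. Choose $\lambda^*\in N$ whose support $B$ contains the support of every element of $N$.

The range of $Q(\lambda^*)$ is $\operatorname{span}\{a_j:j\in B\}$. Since the matrix is diagonal, this range is a coordinate subspace $\mathbb R^C$. Let $T$ be the invertible $C\times B$ matrix with columns $a_j$. For $\lambda\in\mathbb R^B$ we have, on $\mathbb R^C$,

$$
Q(\lambda)Q(\lambda^*)^{-1}=T\operatorname{diag}(\lambda/\lambda^*)\,T^{-1}.
$$

Entrywise division by $\lambda^*$ thus identifies $N$ with

$$
\{\xi\in\mathbb R^B:T\operatorname{diag}(\xi)T^{-1}\text{ is diagonal}\}.
$$

This is a unital subalgebra of $\mathbb R^B$, so it is spanned by the indicators of a partition $B_1,\dots,B_\delta$ of $B$.

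The indicator of $B_\nu$ gives a diagonal projection onto $\operatorname{span}\{a_j:j\in B_\nu\}$, which is therefore some $\mathbb R^{C_\nu}$. The $C_\nu$ are disjoint because the $a_j$ are independent. No $B_\nu$ is a singleton, by the definition of $\Delta$. Finally, $2\delta\le|\Delta|=\rho+\delta$ gives $|\Delta|\le2\rho$. ∎

### B.3 THE UPPER BOUND

We show that $\rho\le2r$ and $\delta\le r$, which gives $|\Delta|\le3r$.

*Step 1: $\rho\le 2r$.* Functions of a single $y_m$ have diagonal Hessians. By (9), every $A_j$ therefore lies in the span of the $2r$ matrices $\operatorname{off}(\nabla u_p\nabla u_p^\top)$ and $\operatorname{off}(\nabla^2u_p)$.

*Step 2: $\delta\le r$.* Suppose that $\delta>r$. For $P\subseteq\{1,\dots,\delta\}$, let $C(P)=\bigcup_{\nu\in P}C_\nu$. Let $W_P\subseteq\mathbb R^{C(P)}$ be spanned by the restrictions of the $\nabla u_p$ to these coordinates.

The full index set satisfies $\dim W_P<|P|$. Choose a minimal $P$ with this property, and put $w=\dim W_P$. For $\nu\in P$, deleting the coordinates $C_\nu$ maps $W_P$ onto $W_{P\setminus\{\nu\}}$. By minimality, the image has dimension at least $|P|-1\ge w$. The map is therefore injective, that is,

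$$
W_P\cap\mathbb R^{C_\nu}=\{0\}\qquad(\nu\in P). \tag{10}
$$

Reorder so that the restricted gradients of $u_1,\dots,u_w$ form a basis of $W_P$. Freeze the coordinates $y_m$ with $m\notin C(P)$. By (∗), on this slice every $u_p$ is a function of $u_1,\dots,u_w$. The chain rule shows that the Hessian on the slice of any element of $\mathcal H$ has the form

$$
\Lambda+S+\sum_{p=1}^wc_p\nabla^2u_p ,
$$

where $\Lambda$ is diagonal and the columns of $S$ lie in $W_P$.

Pick $j_\nu\in B_\nu$ for each $\nu\in P$. By (9), each $a_{j_\nu}a_{j_\nu}^\top$ has such a representation. Since $|P|>w$, some nontrivial linear combination cancels all the $c_p$:

$$
\sum_{\nu\in P}\gamma_\nu\,a_{j_\nu}a_{j_\nu}^\top-\Lambda=S .
$$

Choose $\nu$ with $\gamma_\nu\ne0$, and $m$ in the support of $a_{j_\nu}$. The $m$-th column on the left is

$$
\gamma_\nu(a_{j_\nu})_m\,a_{j_\nu}-\Lambda_{mm}e_m .
$$

It lies in $\mathbb R^{C_\nu}$, and it is nonzero because $a_{j_\nu}$ has a second nonzero entry. As a column of $S$, it also lies in $W_P$. This contradicts (10). ∎

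## C PROOF OF THEOREM 2

### C.1 THE EXAMPLE

Here the normalizing terms must be controlled in both views at once. Let $(B_u)$ be a standard Brownian motion and put

$$
\tau=\inf\{u\ge0:B_u=1-u^2/2\}.
$$

By the Cameron–Martin theorem, the law of $B_u+u^2/2$ on each bounded time interval is equivalent to Wiener measure. The law of $\tau$ is thus equivalent to that of the Brownian hitting time of $1$, so it has a positive density $\mu$ on $(0,\infty)$.

The time $\tau$ remains almost surely finite if $B$ is given any constant drift $z$. Girsanov's formula at $\tau$ therefore gives $\mathbb E\,e^{zB_\tau-z^2\tau/2}=1$. Substituting $B_\tau=1-\tau^2/2$ yields

$$
\int_0^\infty e^{-zt(z+t)/2}\mu(t)\,dt=e^{-z}.
$$

With $c=\mathbb E\,e^{-\tau}$, it follows that

$$
p(z,t)=c^{-1}\mu(z)\mu(t)\,e^{-zt(z+t)/2}
$$

is a symmetric probability density on $(0,\infty)^2$, with marginal $c^{-1}\mu(z)e^{-z}$. Its log ratio is

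$$
\alpha(z,t)=z+t-\tfrac12zt(z+t)+\log c .
$$

For fixed $z$, the curve $(\partial_1\alpha,\partial_1^2\alpha)=(1-zt-t^2/2,\,-t)$ is a parabola. Hence $D$ independent copies satisfy strong SDV, in both orderings by symmetry.

Suppose that linear forms $\ell_1,\dots,\ell_M$ span the dual of $\mathbb R^D$ and satisfy $\sum_iz_i^3=\sum_m\ell_m(\mathbf z)^3$. Evaluate this identity at $\mathbf z+\mathbf t$ and subtract its values at $\mathbf z$ and at $\mathbf t$:

$$
\sum_iz_it_i(z_i+t_i)=\sum_m\ell_m(\mathbf z)\,\ell_m(\mathbf t)\,\big(\ell_m(\mathbf z)+\ell_m(\mathbf t)\big).
$$

The linear terms of $\sum_i\alpha(z_i,t_i)$ can also be expanded in the $\ell_m$. So $h_m=\ell_m(\mathbf z)$ and $\tilde h_m=\ell_m(\mathbf t)$ give an optimal $R$ of the form (3), and both feature maps are embeddings.

Now use

$$
16(x^3+y^3)=(3x+y)^3+(x+3y)^3-12(x+y)^3,
$$

absorbing the coefficients by real cube roots. Applied to a pair of sources, this identity adds one feature and loses both. Apply it to $\min(r,\lfloor D/2\rfloor)$ disjoint pairs. If $D$ is odd and $2r>D$, apply it once more, to the remaining source and any other feature. This proves (a).

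### C.2 THE UPPER BOUND

Keep the notation of B.2, and write $\tilde u_p=\tilde h_{D+p}$. Take the off-diagonal Hessian in $\mathbf y$ of both sides of (4).

The first $D$ terms of (3) contribute nothing. Neither does $\alpha_j$ for $j\notin\Delta$, since by (∗) $z_j$ is locally a function of a single $y_m$. Hence

$$
\Phi(\mathbf t):=\sum_{j\in\Delta}\beta_j(t_j)
$$

is a smooth function of $\tilde u_1(\mathbf t),\dots,\tilde u_r(\mathbf t)$, where

$$
\beta_j(t_j)=\partial_1^2\alpha_j(z_j^0,t_j)\,A_j+\partial_1\alpha_j(z_j^0,t_j)\operatorname{off}(\nabla^2z_j).
$$

In particular, the Jacobian of $\Phi$ has rank at most $r$ everywhere.

Put $q_j=\partial_1\partial_2\alpha_j$. By strong SDV, the curve $t_j\mapsto(\partial_1\alpha_j,\partial_1^2\alpha_j)(z_j^0,t_j)$ lies in no affine line. Its velocities $(q_j,\partial_1q_j)$ therefore span $\mathbb R^2$. It follows that $A_j$ is a linear combination of values of $\beta_j'$.

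Choose $j_1,\dots,j_\rho$ with $A_{j_1}\wedge\dots\wedge A_{j_\rho}\ne0$. Expanding by multilinearity, we find values $t_{j_1},\dots,t_{j_\rho}$ with

$$
\beta'_{j_1}(t_{j_1})\wedge\dots\wedge\beta'_{j_\rho}(t_{j_\rho})\ne0 .
$$

These are values of distinct coordinates, so they occur together at some $\mathbf t$. There the Jacobian of $\Phi$ has rank at least $\rho$. Thus $\rho\le r$, and Lemma 6 gives $|\Delta|\le2r$. This proves (b).

Under plain SDV, the argument applies after discarding at most one index, so $\rho\le r+1$. Together with $\delta\le r$ from B.3, this gives $|\Delta|\le2r+1$.

### C.3 ALIGNMENT

Let the $\alpha_i$ be analytic. Consider the points $\mathbf t$ at which:

1. the Jacobian of $\Phi$ has rank at least $\rho$;
2. for every $i$, both $q_i$ and $\partial_2(\partial_1q_i/q_i)$ are nonzero at $(z_i^0,t_i)$;
3. every subfamily of the $dt_j$ and $d\tilde u_p$ has locally constant rank.

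These points form a dense open set. For condition 1, use C.2 and the analyticity of $\Phi$. For condition 2, note that $q_i(z_i^0,\cdot)$ and $\partial_1q_i(z_i^0,\cdot)$ are linearly independent analytic functions.

Fix such a $\mathbf t$, and put

$$
W=\operatorname{span}\{d\tilde u_p\},\qquad K=\operatorname{span}\{dt_j:j\in\Delta\}.
$$

The differentials of the entries of $\Phi$ lie in $W\cap K$, so $\dim\big((W+K)/K\big)\le r-\rho$. Hence at most $r-\rho$ indices $i\notin\Delta$ have $dt_i\in W+K$. We show that every other $i\notin\Delta$ is aligned.

After reparametrizing one feature locally, we have $z_i=y_m$ for some $m\le D$. No other $z_j$ with $j\notin\Delta$ depends on $y_m$. By condition 3, for each $\mathbf t'$ near $\mathbf t$ there is a vector $X$ with $dt_i(X)=1$ that is annihilated by $K$ and by all the $d\tilde u_p(\mathbf t')$.

Differentiate (4) in $y_m$ and along $X$. Only one term survives on each side:

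$$
q_i(z_i,t_i')=\partial_1\partial_2\psi_m\big(z_i,\tilde h_m(\mathbf t')\big)\cdot d\tilde h_m(X).
$$

This holds for all $z_i$ near $z_i^0$, and the left side is nonzero. Taking the logarithmic derivative in $z_i$ removes the last factor:

$$
(\partial_1q_i/q_i)(z_i^0,t_i')=\chi\big(\tilde h_m(\mathbf t')\big),
\qquad \chi=\frac{\partial_1^2\partial_2\psi_m}{\partial_1\partial_2\psi_m}(z_i^0,\cdot).
$$

The function $\chi$ is smooth near $\tilde h_m(\mathbf t)$. By condition 2, the differential of the left side at $\mathbf t'=\mathbf t$ is a nonzero multiple of $dt_i$. Hence so is $d\tilde h_m(\mathbf t)$, and source $i$ is aligned.

The number of unaligned sources is thus at most $|\Delta|+r-\rho\le r+\rho\le2r$. ∎

## D PROOF OF THEOREM 4

### D.1 THE EXAMPLE

Put $d=r_k+3\ge4$, and let $\Pi$ be a polynomial of degree $d$ with $d$ distinct roots in $(0,1)$. For $(a,b)$ near the origin, the polynomial

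$$
G(x)=\Pi(x)-(ax+b)\,x(1-x)
$$

has simple roots $\xi_1,\dots,\xi_d\in(0,1)$, which depend smoothly on $(a,b)$. Their differentials are

$$
d\xi_e=\frac{\xi_e(1-\xi_e)}{G'(\xi_e)}\,(\xi_e\,da+db).
$$

These are pairwise non-parallel, so any two roots form a local coordinate system.

For integers $i,j\ge0$ with $i+j\le d-3$, define $\theta_{ij}$ on $(0,1)$ by

$$
\theta_{ij}'(x)=\frac{x^i}{x(1-x)}\left(\frac{\Pi(x)}{x(1-x)}\right)^j .
$$

Then

$$
\sum_{e=1}^d\theta_{ij}'(\xi_e)\,d\xi_e
=\sum_{e=1}^d\frac{\xi_e^i(a\xi_e+b)^j(\xi_e\,da+db)}{G'(\xi_e)}=0 .
$$

The last equality is Lagrange's identity, which states that $\sum_eY(\xi_e)/G'(\xi_e)=0$ for every polynomial $Y$ of degree at most $d-2$. Consequently, each $v$ in $V=\operatorname{span}\{\theta_{ij}\}$ satisfies

$$
v(\xi_1)=\text{const}-\sum_{e=2}^dv(\xi_e). \tag{11}
$$

We may take $\theta_{00}=\log\frac{x}{1-x}$ and $\theta_{10}=-\log(1-x)$, so Lemma 5 applies to $V$.

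The rational functions $\theta_{ij}'$ have distinct degrees $i+(d-2)j-2$ at infinity, so they are linearly independent. There are $\binom{d-1}{2}\ge k$ of them, and by analyticity their Wronskian is not identically zero. Choose a small box $I\times I'$ in the coordinates $(\xi_1,\xi_2)$ such that the Wronskian has no zero on $I$ and $(\xi_2,\xi_3)$ is also a coordinate system on the box. The pair (8) on $I$ then has $\Gamma=\mathbb R^k$ at every point.

Use this pair for all $D$ sources, transporting the last to $I'$ by an affine map. Strong SDV$_k$ holds. With $L=\min(D-1,\lfloor r/r_k\rfloor)$, take the features

$$
\xi_e(z_i,z_D)\quad(1\le i\le L,\ 3\le e\le d),\qquad z_{L+1},\dots,z_D,
$$

where each root is written as a function of $(\xi_1,\xi_2)$.

There are $D+Lr_k\le M$ features, and they form an embedding. By (8) and (11), they give an optimal $R$. For $i\le L$, no feature has differential parallel to $dz_i$ anywhere. This proves (a).

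### D.2 COUNTING RELATIONS

Fix a regular point. Let $(v_e)_{e\in E}$ be a family of sources and features whose differentials $\ell_e$ there are nonzero and pairwise non-parallel. Let $E_0\subseteq E$ and $U=\operatorname{span}\{\ell_e:e\in E_0\}$, and suppose that $\ell_e\notin U$ for $e\notin E_0$. For $j\ge1$, define

$$
N_j=\Big\{c\in\mathbb R^{E\setminus E_0}:\ \sum_ec_e\ell_e^{\,j}\in\operatorname{Sym}^jU\Big\}.
$$

A *relation* is a local identity $\sum_{e\in E}\phi_e(v_e)=0$ with smooth $\phi_e$. For $E_0=\emptyset$, the following lemma is the classical rank estimate for webs [11].

**Lemma 7.** *As the relation varies, the vectors of derivatives $(\phi_e^{(j)})_{e\notin E_0,\,1\le j\le k}$ at the base point form a space of dimension at most $\sum_{j\le k}\dim N_j$. Moreover, $\dim N_j$ decreases strictly until it reaches zero, and then stays zero.*

*Proof.* Choose local coordinates whose first $\dim U$ members are functions $v_e$ with $e\in E_0$. By (∗), the sum $\sum_{e\in E_0}\phi_e(v_e)$ depends only on these coordinates.

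Suppose that the $\phi_e$ with $e\notin E_0$ have vanishing derivatives of orders $1,\dots,j-1$. Comparing Taylor terms of degree $j$ then gives $(\phi_e^{(j)})_e\in N_j$. Filtering by the first nonvanishing order proves the first claim.

For the second, rescale the $\ell_e$ so that $\ell_e(X)=1$ for some fixed vector $X$. This does not change the dimensions. Differentiation along $X$ gives $N_{j+1}\subseteq N_j$.

Suppose that $N_{j+1}=N_j\ne0$. Differentiation along any $Y$ shows that this space is invariant under $\operatorname{diag}(\ell_e(Y))$. For generic $Y$ the diagonal entries are distinct, so the space contains a standard basis vector. Then $\ell_e^{\,j}\in\operatorname{Sym}^jU$ for some $e\notin E_0$. This forces $\ell_e\in U$, a contradiction. ∎

### D.3 THE UPPER BOUNDS

By (∗), features with zero differential are locally constant, and features with parallel nonzero differentials are locally functions of each other. Keep one representative of each parallel class. The representatives still generate $\mathcal H$, and their differentials have rank $D$ by B.2.

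*The case $r<r_k$.* We claim that source $i$ is recovered whenever $\mathcal H$ contains functions of $z_i$ alone with arbitrarily prescribed derivatives of orders $1,\dots,k$. Otherwise, apply Lemma 7 to the representatives together with $z_i$, taking $E_0=\emptyset$. Since $\dim N_1\le r+1$, we get

$$
k\le(r+1)+r+\dots+1=\binom{r+2}{2},
$$

which contradicts $r<r_k$.

The differences $\alpha_i(\cdot,t_i)-\alpha_i(\cdot,t_i')$ belong to $\mathcal H$, so the claim applies whenever $\Gamma_i=\mathbb R^k$. This covers all sources but at most one. If one source $i$ remains, the others are recovered, so $\alpha_i(\cdot,t_i)$ itself belongs to $\mathcal H$. By SDV$_k$, the claim applies to it too. Hence $L=0$.

*The bound for $k\ge5$.* Let $E$ consist of the representatives and the $L$ lost sources, so that $|E|\le D+r+L$. Choose $E_0\subseteq E$ maximizing $|E_0|-(\sigma+1)\dim U$. Comparison with the empty set gives $|E_0|\ge(\sigma+1)\dim U$. Hence

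$$
\dim N_1=|E|-|E_0|-(D-\dim U)\le r+L-\sigma\dim U. \tag{12}
$$

Comparison with $E_0\cup A$ shows that every $A\subseteq E\setminus E_0$ has size at most $\sigma+1$ times its rank modulo $U$. In particular, $\ell_e\notin U$ for $e\notin E_0$.

Edmonds' theorem [15] states that a finite family of vectors can be partitioned into $\sigma+1$ independent sets if every subfamily has size at most $\sigma+1$ times its rank. So $E\setminus E_0$ splits into $\sigma+1$ parts, each independent modulo $U$.

Fix $e\notin E_0$. We choose $2\sigma+1$ vectors, none annihilated by $\ell_e$, as follows.

- The first is annihilated by $U$ and by the other members of the part containing $e$.
- Each of the other $\sigma$ parts splits into two subsets whose spans do not contain $\ell_e$. Indeed, if $\ell_e$ is in the span of the part, its unique expansion uses at least two members, and we separate one of these from the rest. For each subset, choose a vector that it annihilates.

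Take $c\in N_{2\sigma+1}$ and differentiate its defining identity along all these vectors. This kills $\operatorname{Sym}^{2\sigma+1}U$ and every term except the $e$-th, so $c_e=0$. As $e$ was arbitrary, $N_{2\sigma+1}=0$. The space in Lemma 7 thus has dimension at most $2\sigma\dim N_1$.

On the other hand, each $\mathbf t$ gives a relation through (4), with $\phi_e=\alpha_i(\cdot,t_i)$ when $v_e$ is the lost source $z_i$. The terms of the recovered sources are absorbed into the representatives. At most $\dim U$ lost sources belong to $E_0$, because their differentials are independent. By SDV$_k$, the space in Lemma 7 therefore has dimension at least $k(L-\dim U)$.

Combining the two estimates with (12) gives

$$
k(L-\dim U)\le2\sigma(r+L)-2\sigma^2\dim U .
$$

Since $2\sigma^2\ge k$, it follows that $kL\le2\sigma(r+L)$. For $k\ge5$ we have $k>2\sigma$, and rearranging proves (b). ∎
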